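# Saturation of Approximation by Superpositions of a Continuous Sigmoidal Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superpositions of any bounded sigmoidal function $g$ approximate continuous functions of bounded variation with uniform error $O(1/n)$. We ask whether continuity of $g$ forces a better order for smooth functions. It does not. For $\omega\ge1$ and $0<\eta<1$ we construct a continuous sigmoidal $g$ of oscillation at most $\omega$ for which the error is asymptotically at least $(1-\eta)\omega V(f)/(2n)$ for *every* absolutely continuous $f$, with no restriction on the parameters. The constant $\omega/2$ is best possible. For the same $g$ we prove a converse of a theorem of Lewicki and Marino, for doubling $\phi$ and functions of bounded $p$-variation. In contrast, each continuous sigmoidal function of locally bounded $q$-variation, $q<2$, gives the error $o(1/n)$ for every absolutely continuous function.

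**Keywords:** *Sigmoidal function, saturation, inverse theorem, $p$-variation, uniform approximation*

**AMS subject classification:** 41A25, 41A30, 41A40

## 0. Introduction

A bounded function $g:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Put

$$G_n=\Big\{\sum_{i=0}^n c_i\,g(a_ix+b_i):\ a_i,b_i,c_i\in\mathbb R\Big\}.\tag{0.1}$$

Distances are taken in the supremum norm on $[a,b]$. We write $\operatorname{osc}$ for supremum minus infimum and $V(f)$ for the total variation. The $p$-variation $V_p(f)$ is the supremum of $\sum|f(x_{j+1})-f(x_j)|^p$ over all partitions.

Gao and Xu [4] proved that $\operatorname{dist}(f,G_n)=O(1/n)$ for continuous $f$ of bounded variation. On $[0,1]$, Chen [2] bounded this distance by $\|g\|_\infty$ times the modulus of continuity of $f$ at $1/n$. Lewicki and Marino [6] obtained the bound $(1+8\|g\|_\infty)\phi^{-1}(C/n)$ for functions with a property (P), recalled in Section 2. These proofs compress $g$ until it acts as the Heaviside function. For the Heaviside function itself, the error $o(1/n)$ occurs only for constant $f$ [3: Chapter 12, §4].

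For continuous $g$ this method looks wasteful. If $g$ has a non-zero derivative at a single point, then $f(x)=x$ lies in the closure of $G_1$. For suitable analytic $g$, a fixed number of terms approximates every continuous function [8]. This leads to our question: *can a continuous sigmoidal function be of no more use than a step, and does its size really affect the error?*

The lower estimates in one variable known to us [1, 5, 7] do not answer this. They concern special functions $g$ (logistic, inverse tangent, rational or piecewise polynomial), and they produce some badly approximable $f$.

Theorem 1.1 answers both parts of the question affirmatively. It gives one continuous $g$ for which no non-constant absolutely continuous function is approximated faster than $1/n$. Corollary 1.7 determines the exact worst-case constant. In Section 2 we prove a converse of [6: Theorem 1.1] for this $g$ (Theorem 2.3). We also show that such a $g$ cannot be monotone, or even of locally bounded $q$-variation with $q<2$ (Theorem 2.6).

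## 1. Main result

Denote by $D(f)$ the set of points at which $f$ has a finite derivative.

**Theorem 1.1.** *Let $\omega\ge1$ and $0<\eta<1$. There is a continuous function $g$, with $g=0$ on $(-\infty,-1]$, $g=1$ on $[1,\infty)$ and $|g-\frac12|\le\frac\omega2$, such that for every interval $[a,b]$ and every real $f\in C[a,b]$*

$$\liminf_{n\to\infty}\ n\operatorname{dist}(f,G_n)\ \ge\ (1-\eta)\,\frac\omega2\int_{D(f)}|f'(x)|\,dx.\tag{1.1}$$

The function $g$ will be a series of increasingly rapid oscillations, which we align along nested intervals, as in the classical treatment of lacunary series. There are two difficulties. Nearly equal terms of (0.1) may cancel with huge coefficients, and arbitrarily many terms may overlap. Both are handled by a scale of dual bounded Lipschitz norms.

Fix $0<\delta\le\min\{\frac1{20},\frac\eta{13}\}$, put $\beta=1/\omega$ and $H=15/\delta$, and fix an integer $K\ge H\omega/\delta$. For a compact interval $J$, let $X_J$ be the compact space of affine maps $A:J\to[-1,1]$ with the supremum metric. Let $s(A)$ be the length of $A(J)$. The function $s$ is $2$-Lipschitz on $X_J$.

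**Lemma 1.2.** *For every $\Lambda\ge1$ there is a Lipschitz function $F:\mathbb R\to[-1,1]$, with $F(u)=\beta\operatorname{sgn}u$ for $|u|\ge1$, which has the following property. Suppose that finitely many $A_i\in X_J$ and $y_i\in[-1,1]$ satisfy*

$$s(A_i)\ge\frac\delta\Lambda,\qquad\sum_is(A_i)\le K,\qquad|y_i-y_j|\le\Lambda\|A_i-A_j\|_J.$$

*Then each closed interval $U\subset J$ of length $|J|/\Lambda$ contains a point $x$ with $|F(A_ix)-y_i|\le\delta$ for all $i$.*

**Proof.** We may take $J=[0,1]$. There are at most $N=\lceil K\Lambda/\delta\rceil$ maps. Allowing repetitions, we assume that there are exactly $N$ and drop the condition on the sum.

Let $m$ be a large integer. Let $F$ be linear between the nodes $j/m$, $|j|\le m$, with $F(\pm1)=\pm\beta$. At the other nodes take independent values, uniformly distributed in $[-1,1]$. The constants $c,c',C>0$ below depend neither on $m$ nor on the data $(A_i,y_i,U)$.

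Fix the data. If $|y_i-y_j|>\delta/4$, the affine function $A_i-A_j$ has norm greater than $\delta/(4\Lambda)$, so $|A_ix-A_jx|\le6/m$ only on a set of measure at most $C/m$. Likewise, for any $u$, the set where $|A_ix-u|\le6/m$ has measure at most $C/m$. For large $m$ we can therefore choose successively $x_1,\dots,x_T$, with $T\ge cm$, in the middle third of $U$ so that

- (i) $|A_ix_t-A_jx_t|>6/m$ whenever $|y_i-y_j|>\delta/4$;
- (ii) $|A_ix_t\pm1|>6/m$ for all $i$;
- (iii) $|A_ix_t-A_jx_{t'}|>6/m$ for all $i,j$ and $t\ne t'$.

Let $\mathcal E_t$ be the event that, for each $i$, we have $|F-y_i|\le\delta/2$ at all nodes within $3/m$ of $A_ix_t$. It involves at most $7N$ nodes, all of which carry random values by (ii). By (i), the requirements at one node are met with probability at least $\delta/8$. Hence $\mathcal E_t$ has probability at least $(\delta/8)^{7N}$. These events are independent by (iii), so all of them fail with probability at most $e^{-c'm}$.

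The admissible data form a bounded subset of $\mathbb R^{3N+1}$. It has a $1/m$-net of at most $Cm^{3N+1}$ admissible data, where we compare the maps, the numbers $y_i$ and the left ends of the intervals. For large $m$, there is thus an $F$ for which some $\mathcal E_t$ occurs for each element of the net.

Given arbitrary data, take the successful point $x_t$ of a neighbouring element of the net. It lies in $U$, and $|F(A_ix_t)-y_i|\le\delta/2+1/m\le\delta$. ∎

We now define $g$. Put

$$h_l=\delta(1-\delta)^{l-1},\qquad r_k=\sum_{l\ge k}h_l=(1-\delta)^{k-1},\qquad\Lambda_0=K^2.$$

Given $\Lambda_{l-1}$, let $F_l$ be the function of Lemma 1.2 for $\Lambda=\Lambda_{l-1}$. Let $\lambda_l\ge\Lambda_{l-1}$ be a Lipschitz constant of $F_l$, and choose an integer

$$\Lambda_l\ge\frac{4K^3\lambda_l}{\delta h_{l+1}}.\tag{1.2}$$

Set

$$w=\sum_{l\ge1}h_lF_l,\qquad g=\frac12+\frac\omega2\,w.\tag{1.3}$$

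Then $g$ is continuous, and its values are as required in Theorem 1.1. Every $S\in G_n$ can be written as

$$S(x)=c+\sum_ic_i\,w(A_ix)$$

with at most $n+1$ non-constant affine maps $A_ix=a_ix+b_i$. Fix such a representation. Call the solutions of $A_ix=\pm1$ *knots*, and define a measure $\nu$ by

$$\nu(I)=\sum_i\big|A_i(I)\cap[-1,1]\big|.$$

There are at most $2(n+1)$ knots, and $\nu(\mathbb R)\le2(n+1)$.

In the next two lemmas, $J$ is a compact interval with no knot in its interior and with $\nu(J)\le K$. For each $i$, either $A_i\in X_J$ or $w\circ A_i$ is constant on $J$. For $\psi:X_J\to\mathbb R$ put

$$\mu(\psi)=\sum_{A_i\in X_J}c_i\,\psi(A_i).$$

We say that $\psi$ has *type* $(m,L)$ if $|\psi|\le m$, $\psi$ is $L$-Lipschitz, and $\psi$ vanishes on constant maps. Define

$$B_l=\max\{\mu(\psi):\psi\text{ has type }(1,\Lambda_l)\},\qquad M_k=\sum_{l\ge k}h_lB_{l-1}.$$

The maxima exist by the Arzelà–Ascoli theorem, and $0\le B_0\le B_1\le\dots\le\sum|c_i|$. If $\psi$ has type $(m,m\Lambda_l)$, then $|\mu(\psi)|\le mB_l$. Moreover,

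$$r_kB_{k-1}\le M_k,\qquad\sum_{l\ge k}h_lB_l\le\frac{M_k}{1-\delta}.\tag{1.4}$$

**Lemma 1.3.** *Let $l\ge1$ and let $\psi$ have type $(1,\delta\Lambda_l)$. Suppose that $|\psi(A_i)|\le\delta$ for all $A_i\in X_J$ with $s(A_i)\ge\delta/\Lambda_{l-1}$. Then*

$$|\mu(\psi)|\le B_l-B_{l-1}+2\delta B_l.$$

**Proof.** Let $\zeta$ be extremal for $B_{l-1}$, and write $y^*=(|y|-\delta)_+\operatorname{sgn}y$. Both $\zeta-\zeta^*$ and $\psi-\psi^*$ have type $(\delta,\delta\Lambda_l)$.

Since $|\zeta(A)|\le\Lambda_{l-1}s(A)$, at each $A_i$ at least one of $\zeta^*$ and $\psi^*$ vanishes. Truncating $\zeta^*\pm\psi^*$ to $[-1,1]$ therefore does not change its $\mu$-value, and it gives a function of type $(1,\Lambda_l)$. Hence $B_{l-1}\pm\mu(\psi)-2\delta B_l\le B_l$. ∎

**Lemma 1.4.** *If $k\ge1$ and $U\subset J$ is a closed interval of length $|J|/\Lambda_{k-1}$, then*

$$\operatorname{osc}_US\ \ge\ 2(1-7\delta)M_k\ \ge\ \frac{r_k}6\operatorname{osc}_JS.\tag{1.5}$$

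**Proof.** For $l\ge k$ let $\zeta_l$ be extremal for $B_{l-1}$. Start with $U_k=U$. Given $U_l$ of length $|J|/\Lambda_{l-1}$, apply Lemma 1.2 to the maps $A_i\in X_J$ with $s(A_i)\ge\delta/\Lambda_{l-1}$ and the numbers $y_i=\zeta_l(A_i)$. Let $U_{l+1}\subset U_l$ be a closed interval of length $|J|/\Lambda_l$ containing the resulting point.

On $U_{l+1}$, each $F_l\circ A_i$ varies by at most $2\lambda_l/\Lambda_l\le\delta$. So the common point $x^+$ of these intervals satisfies

$$|F_l(A_ix^+)-\zeta_l(A_i)|\le2\delta\qquad\text{whenever } l\ge k\text{ and }s(A_i)\ge\delta/\Lambda_{l-1}.$$

Using $-\zeta_l$ in place of $\zeta_l$, we obtain $x^-\in U$. Put $\Delta_l(A)=F_l(Ax^+)-F_l(Ax^-)$. Then

$$S(x^+)-S(x^-)=\sum_{l\ge1}h_l\,\mu(\Delta_l).$$

For $l\ge k$, Lemma 1.3 applies to $\frac14(\Delta_l-2\zeta_l)$ and gives

$$\mu(\Delta_l)\ge2B_{l-1}-4(B_l-B_{l-1})-8\delta B_l.$$

By (1.4), these indices contribute at least $2M_k-\frac{12\delta}{1-\delta}M_k$. For $l<k$, the function $\Delta_l$ has type $(m,m\Lambda_{k-1})$ with $m=2\lambda_{k-1}/\Lambda_{k-1}\le\delta h_k$. The total contribution of these indices is at most $\delta h_kB_{k-1}\le\delta M_k$ in absolute value. This proves the first inequality.

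For any $x,y\in J$, the function $A\mapsto F_l(Ax)-F_l(Ay)$ has type $(2,2\Lambda_l)$. Thus, by (1.4),

$$\operatorname{osc}_JS\le2\sum_{l\ge1}h_lB_l\le2B_{k-1}+4M_k\le\frac{6M_k}{r_k},$$

and the second inequality follows. ∎

The next lemma allows knots and identifies the constant.

**Lemma 1.5.** *Let $I$ be a compact interval with fewer than $K$ knots in its interior and with $\nu(I)\le K$. If $L$ is affine and $\|S-L\|_I\le\varepsilon$, then*

$$(1-10\delta)\operatorname{osc}_IL\le(\beta\nu(I)+15)\,\varepsilon.\tag{1.6}$$

**Proof.** Put $d=\operatorname{osc}_IL$. The knots divide $I$ into at most $K$ pieces $J$. Let $M$ be the largest of the corresponding numbers $M_1$. By (1.5),

$$(1-7\delta)M\le\varepsilon+\frac d{2K^2}.\tag{1.7}$$

By (1.4), on each piece we have $B_0\le M$ and $\sum h_lB_l\le2M$.

Let $\sigma(u)=\max\{-1,\min\{1,u\}\}$ and $\tilde F_l=F_l-\beta\sigma$. The function $\tilde F_l$ is bounded by $2$, is $2\lambda_l$-Lipschitz, and vanishes outside $(-1,1)$. With $\chi_{il}=\min\{1,K\lambda_l|a_i||I|\}$, write $S=c+\beta R+W_1+W_2$, where

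$$R=\sum_ic_i\,\sigma\circ A_i,\qquad W_1=\sum_{l,i}h_lc_i(1-\chi_{il})\,\tilde F_l\circ A_i,\qquad W_2=\sum_{l,i}h_lc_i\chi_{il}\,\tilde F_l\circ A_i.$$

Fix a piece $J$ and $x,y\in J$. For $A_i\in X_J$ we have $\chi_{il}=\chi_l(A_i)$, where

$$\chi_l(A)=\min\{1,K\lambda_ls(A)|I|/|J|\}.$$

This function has Lipschitz constant $2K\lambda_l|I|/|J|$.

*Estimate of $R$.* Truncate $A\mapsto Ax-Ay$ to $[-m,m]$, where $m=\nu(J)+1/K$. This preserves the values at the maps $A_i\in X_J$ and gives a function of type $(m,2)$. As $2\le m\Lambda_0$, we get $|R(x)-R(y)|\le mM$. Summing over the pieces,

$$\operatorname{osc}_IR\le(\nu(I)+1)M.\tag{1.8}$$

*Estimate of $W_1$.* The function $Q_l(A)=\tilde F_l(Ax)-\tilde F_l(Ay)$ is $4\lambda_l$-Lipschitz. Wherever $\chi_l(A)<1$,

$$|Q_l(A)|\le2\lambda_ls(A)\le\frac{2|J|}{K|I|}.$$

It follows that $(1-\chi_l)Q_l$ has type $(2/K,8\lambda_l)$. Since $8\lambda_l\le2\Lambda_l/K$, we obtain $|W_1(x)-W_1(y)|\le4M/K$. Therefore

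$$\operatorname{osc}_IW_1\le4M.\tag{1.9}$$

*Estimate of $W_2$.* Suppose that $|J|\ge|I|/K^2$. Then $A\mapsto\chi_l(A)\tilde F_l(Ax)$ has type $(2,6K^3\lambda_l)$, and hence type $(2,2\Lambda_l)$. On such a piece,

$$|W_2(x)|\le4M.\tag{1.10}$$

Each of the two end subintervals of $I$ of length $|I|/K$ meets a piece of length at least $|I|/K^2$. Choose a point of such a piece in each of them, and compare the two values of $L$. By (1.8)–(1.10),

$$(1-2/K)\,d\le2\varepsilon+(\beta\nu(I)+13)M.$$

Multiply by $1-7\delta$ and insert (1.7). Since $\frac{K+13}{2K^2}\le\frac1K\le\delta$, this gives (1.6). ∎

**Proof of Theorem 1.1.** We may assume that the integral in (1.1) is positive. Let $T>0$ be smaller than it. Split the set where $f'$ exists and is non-zero into sets on which $f'$ is nearly constant, and apply Egorov's theorem. We obtain finitely many disjoint compact sets $E_j\subset(a,b)$, numbers $v_j\ne0$ and $t_0>0$ such that $\sum|v_j||E_j|>T$ and

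$$|f(x+t)-f(x)-v_jt|\le\frac{\delta|v_j|t}H\qquad(x\in E_j,\ 0\le t\le t_0).\tag{1.11}$$

Let $\varepsilon=\operatorname{dist}(f,G_n)+n^{-2}$ and choose $S\in G_n$ with $\|f-S\|\le\varepsilon$. Here $\varepsilon\to0$ as $n\to\infty$, for example by Proposition 1.6 below.

Proceeding from left to right, cover $E_j$ by non-overlapping intervals of length $H\varepsilon/|v_j|$ with left ends in $E_j$. For large $n$ these intervals lie in $[a,b]$ and have length at most $t_0$, and those belonging to different $j$ are disjoint. Their total number is at least $T/(H\varepsilon)$.

Let $I$ be one of them, and let $e(I)$ be the number of knots in its interior. We claim that

$$\nu(I)+\delta e(I)\ge(1-12\delta)H\omega.\tag{1.12}$$

If $e(I)\ge K$ or $\nu(I)>K$, this follows from the choice of $K$. Otherwise, (1.11) provides an affine $L$ with $\operatorname{osc}_IL=H\varepsilon$ and $\|S-L\|_I\le(1+\delta)\varepsilon$. Lemma 1.5 yields $\beta\nu(I)+15\ge(1-11\delta)H$. Since $15=\delta H$, we again have (1.12).

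Summing (1.12) over all the intervals gives

$$2(1+\delta)(n+1)\ge(1-12\delta)\frac{\omega T}\varepsilon.$$

Thus $(n+1)\varepsilon\ge(1-13\delta)\omega T/2$ for large $n$, which proves (1.1). ∎

The matching upper estimate is the usual compression argument of [2, 4, 6], with the additive constant chosen optimally.

**Proposition 1.6.** *Let $g$ be any sigmoidal function and $f\in C[a,b]$. If $[a,b]$ can be divided into $n+1$ closed intervals on each of which $\operatorname{osc}f\le t$, then $\operatorname{dist}(f,G_n)\le\frac t2\operatorname{osc}_{\mathbb R}g$. In particular,*

$$\operatorname{dist}(f,G_n)\le\frac{\operatorname{osc}_{\mathbb R}g}2\cdot\frac{V(f)}{n+1}.\tag{1.13}$$

**Proof.** Let $x_1,\dots,x_n$ be the division points, and let $m_0,\dots,m_n$ be the midpoints of the ranges of $f$ on the intervals. Both $m_{i-1}$ and $m_i$ are within $t/2$ of $f(x_i)$, so $d_i=|m_i-m_{i-1}|\le t$. Choose the signs and $c$ so that

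$$S_N(x)=c+\sum_{i=1}^nd_i\,g(\pm N(x-x_i))$$

tends, off the points $x_i$, to the step function with values $m_i$. Constants belong to $G_0$, so $S_N\in G_n$.

The convergence is uniform away from the points $x_i$. Near $x_i$ we have, uniformly,

$$S_N(x)=\min\{m_{i-1},m_i\}+d_i\,g(\pm N(x-x_i))+o(1).$$

Hence, up to an error tending to zero, all values of $S_N-f$ lie between $t(\inf g-\frac12)$ and $t(\sup g-\frac12)$. Now subtract the midpoint of this interval from $S_N$. ∎

**Corollary 1.7.** *For every absolutely continuous $f$ and every $\omega\ge1$,*

$$\sup_g\ \liminf_{n\to\infty}n\operatorname{dist}(f,G_n)=\sup_g\ \limsup_{n\to\infty}n\operatorname{dist}(f,G_n)=\frac\omega2V(f),$$

*where $g$ runs over the continuous sigmoidal functions with $\operatorname{osc}_{\mathbb R}g\le\omega$.*

So the linear growth in $\|g\|_\infty$ of the estimates in [2] and [6] is unavoidable, even for continuous $g$ and $f(x)=x$.

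## 2. Further results

We first treat functions which need not have a derivative anywhere. Up to Corollary 2.4, $g$ is the function (1.3).

**Definition 2.1** (see [6]). Let $\phi$ be an increasing homeomorphism of $[0,\infty)$. A function $f\in C[a,b]$ has *property* (P) if, for some $C$ and every $n$, the interval $[a,b]$ can be divided into $n$ closed intervals on each of which $\operatorname{osc}f\le\phi^{-1}(C/n)$. We call $\phi$ *doubling* if $\phi(2t)/\phi(t)$ is bounded for $t>0$.

Let $N(t)$ be the largest number of non-overlapping closed subintervals of $[a,b]$ on each of which $\operatorname{osc}f\ge t$. Clearly $N(t)\le V_p(f)t^{-p}$.

**Lemma 2.2.** *Let $f\in C[a,b]$, $k\ge1$ and $\kappa=r_k/24$. If $\operatorname{dist}(f,G_n)<\kappa t/2$, then*

$$N(t)\le4(n+1)+\frac{N(\kappa t)}{\Lambda_{k-1}}.\tag{2.1}$$

**Proof.** Take $S\in G_n$ with $\|f-S\|\le\kappa t/2$, and take $N(t)$ intervals as in the definition. At most $4(n+1)$ of them have an interior knot or $\nu$-measure greater than $K$.

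On any other interval $J$ we have $\operatorname{osc}_JS\ge t/2$. Divide $J$ into $\Lambda_{k-1}$ equal parts $U$. By (1.5), $\operatorname{osc}_US\ge2\kappa t$, so $\operatorname{osc}_Uf\ge\kappa t$. Counting these parts gives (2.1). ∎

**Theorem 2.3.** *Let $g$ be given by (1.3) and let $\phi$ be doubling. Let $f\in C[a,b]$ have bounded $p$-variation for some $p<\infty$; for instance, $f$ may be Hölder continuous with any exponent. Then $f$ has property* (P) *if and only if, for some $C$ and all $n\ge1$,*

$$\operatorname{dist}(f,G_n)\le\phi^{-1}(C/n).\tag{2.2}$$

**Proof.** Property (P) implies (2.2) by Proposition 1.6 and the doubling condition.

Assume (2.2). By increasing $p$, we may suppose that $\phi(\kappa t)\ge\kappa^p\phi(t)$ for all $t>0$ and $0<\kappa\le\frac12$. By (1.2), $\Lambda_l/\Lambda_{l-1}\to\infty$, whereas $r_k$ decreases geometrically. So we can fix $k$ such that $\kappa=r_k/24$ satisfies $\Lambda_{k-1}\ge2\kappa^{-p}$.

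For $0<t\le\operatorname{osc}f$, apply Lemma 2.2 with $n=\lfloor C/\phi(\kappa t/2)\rfloor+1$. We get

$$N(t)\le\frac{C_1}{\phi(t)}+\frac{\kappa^p}2N(\kappa t),$$

with $C_1$ independent of $t$. For larger $t$ this is trivial, since $N(t)=0$. Iterating $m$ times gives

$$N(t)\le\frac{2C_1}{\phi(t)}+2^{-m}V_p(f)\,t^{-p}.$$

Hence $N(t)\le2C_1/\phi(t)$.

For $t=\phi^{-1}(4C_1/n)$ we therefore have $N(t)\le n-1$. Starting at $a$, cut off successive intervals on which the oscillation equals $t$. This divides $[a,b]$ into at most $N(t)+1\le n$ intervals of oscillation at most $t$, which proves (P). ∎

In particular, we obtain an analogue of Kahane's theorem on step functions with free knots (see [3: Chapter 12, §4]).

**Corollary 2.4.** *Let $g$ be given by (1.3), and let $f\in C[a,b]$ have bounded $p$-variation for some $p<\infty$. Then $\operatorname{dist}(f,G_n)=O(1/n)$ if and only if $V(f)<\infty$, and $\operatorname{dist}(f,G_n)=o(1/n)$ if and only if $f$ is constant.*

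**Proof.** Property (P) with $\phi(t)=t$ makes $f$ a uniform limit of step functions of variation at most $C$. So the first assertion follows from Theorem 2.3 and (1.13).

Suppose that the distance is $o(1/n)$. Then $V(f)<\infty$. Apply Lemma 2.2 with $k=1$ and $t=48(\operatorname{dist}(f,G_n)+n^{-2})$. Since $\Lambda_0\ge48$,

$$tN(t)\le4(n+1)t+\tfrac12V(f)=\tfrac12V(f)+o(1).$$

On the other hand, $N(t)\ge\sum_j\lfloor|f(x_{j+1})-f(x_j)|/t\rfloor$ for every partition, so $\liminf_{t\to0}tN(t)\ge V(f)$. Therefore $V(f)=0$. ∎

We now show that this behaviour requires a very irregular $g$. For a bounded, measurable, compactly supported $u$, put

$$R_\tau(u)=\sup_x\Big|\sum_{j\in\mathbb Z}u(x+j/\tau)-\tau\int u\Big|.$$

The next proof combines the standard decomposition of a function of bounded $q$-variation into step functions with a smoothing argument of Erdős–Turán type.

**Lemma 2.5.** *Let $1\le q<2$, and let $u:\mathbb R\to\mathbb C$ be continuous and compactly supported, with $V_q(u)<\infty$. Then the averages $\frac1m\int_m^{2m}R_\tau(u)\,d\tau$ are at most $C_qV_q(u)^{1/q}$ and tend to zero as $m\to\infty$.*

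**Proof.** Fix a smooth probability density $\rho$ supported in $[-1,1]$, and write $\rho_h=h^{-1}\rho(\cdot/h)$.

First let $E$ be a union of at most $r$ bounded intervals, and let $h=1/(mr)$. Put

$$E^+=E+[-h,h],\qquad E^-=\{x:[x-h,x+h]\subset E\}.$$

Each is a union of at most $r$ intervals, $|E^+\setminus E^-|\le4rh$, and

$$1_{E^-}*\rho_h\le1_E\le1_{E^+}*\rho_h.$$

For $m\le\tau\le2m$, Poisson's formula gives

$$R_\tau(1_E)\le8+Cm\sum_\pm\sum_{j\ne0}\big|\widehat{1_{E^\pm}}(j\tau)\big|\min\{1,r/|j|\}.\tag{2.3}$$

We have $\|1_{E^\pm}(\cdot+y)-1_{E^\pm}\|_2^2\le2ry$ for $y>0$. Averaging over $0<y<1/T$ and using Plancherel's theorem, we get

$$\int_{|\xi|\ge T}\big|\widehat{1_{E^\pm}}(\xi)\big|^2d\xi\le\frac{Cr}T.$$

By the Cauchy–Schwarz inequality, the average of $|\widehat{1_{E^\pm}}(j\tau)|$ over $[m,2m]$ is at most $C\sqrt r/(|j|m)$. So the right side of (2.3) has average at most $C\sqrt r\log(2r)$. By integration over level sets, a real compactly supported step function $v$ with $r$ pieces has a majorant of $R_\tau(v)$ with average at most $C\|v\|_\infty\sqrt r\log(2r)$.

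We may assume that $u$ is real and $V_q(u)\le1$, so that $|u|\le1$. Begin a new step each time $u$ has moved by $2^{-j}$. This gives step functions $u_j$, supported in a fixed interval, with at most $2^{jq}+1$ pieces and $|u-u_j|\le2^{-j}$. Take $u_0=0$. Since $R_\tau(u)\le\sum_jR_\tau(u_{j+1}-u_j)$, the average of $R_\tau(u)$ is at most

$$C\sum_{j\ge0}(j+1)\,2^{-j(1-q/2)}<\infty.$$

This proves the first assertion.

Finally, take $q<q'<2$. We have $V_q(u*\rho_h)\le V_q(u)$, and $u*\rho_h\to u$ uniformly as $h\to0$. Hence $V_{q'}(u-u*\rho_h)\to0$. For fixed $h$, Poisson's formula shows that $R_\tau(u*\rho_h)\to0$ as $\tau\to\infty$. The second assertion now follows from the first, applied with $q'$. ∎

**Theorem 2.6.** *Let $1\le q<2$, and let $g$ be a continuous sigmoidal function with bounded $q$-variation on every compact interval. Then $\operatorname{dist}(f,G_n)=o(1/n)$ for every absolutely continuous $f$ on $[a,b]$.*

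**Proof.** By (1.13) and the inequality

$$\operatorname{dist}(f,G_{2n+1})\le\operatorname{dist}(f_1,G_n)+\operatorname{dist}(f-f_1,G_n),$$

it suffices to treat a set of functions which is dense with respect to the seminorm $V$. For real $\psi\in C_c^\infty(\mathbb R)$ and $N>0$, consider

$$f(x)=\int\psi(x-t)\,g(Nt)\,dt.\tag{2.4}$$

As $N\to\infty$, the derivative of (2.4) tends uniformly on $[a,b]$ to $\int_0^\infty\psi'(x-t)\,dt=\psi(x)$. So the functions (2.4) form such a set.

Fix $\psi$ and $N$. Let $u(t)$ be $g(Nt)$ multiplied by a smooth compactly supported function equal to $1$ on $[a,b]-\operatorname{supp}\psi$. The sum

$$S_\tau(x)=\frac1\tau\sum_j\psi(j/\tau)\,g\big(N(x-j/\tau)\big)$$

has $O(\tau)$ non-zero terms. Fourier inversion for $\psi$ gives

$$\tau\|S_\tau-f\|_{[a,b]}\le\int|\hat\psi(\xi)|\,R_\tau(u_\xi)\,d\xi,\qquad u_\xi(t)=e^{-2\pi i\xi t}u(t).$$

Here $V_q(u_\xi)^{1/q}\le C(1+|\xi|)$. By Lemma 2.5 and dominated convergence, the average of the right side over $\tau\in[m,2m]$ tends to zero. For each $m$ we can thus choose $\tau\in[m,2m]$ so that $\|S_\tau-f\|_{[a,b]}=o(1/m)$. ∎

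**Example 2.7.** Theorem 2.6 applies to every continuous monotone sigmoidal function, including singular ones such as the Cantor function. On the other hand, Theorem 1.1 with $\omega=1$ gives a continuous $g$ with values in $[0,1]$ for which the conclusion fails for every non-constant absolutely continuous $f$.

**Remark 2.8.** The function (1.3) is non-constant on $[-1,1]$ and has distance zero from its own sets $G_n$. So the assumption of bounded $p$-variation in Theorem 2.3 and Corollary 2.4 cannot be omitted, and this $g$ has infinite $p$-variation for every $p<\infty$. We do not know whether Theorem 2.6 remains true for $2\le q<\infty$.
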